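\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\L{\mathcal{L}}

\begin{document}

\title{A short convergence proof of self-adaptive ADMM\\ for semi-strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Toh proved three convergence theorems for an ADMM whose penalty parameter is chosen freely from a moving interval: an ergodic rate of up to $O(1/k^2)$, convergence of the primal-dual iterates, and linear convergence. We give a short, self-contained proof of all three. It rests on one lemma, obtained by evaluating the two subproblems at a solution and the second subproblem at the previous iterate. The unbounded weight in the energy needs no separate analysis, because it cancels when two cluster points are compared. The proof uses no additional hypothesis, and it shows that two safeguard parameters of the algorithm can be removed.
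\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Semi-strongly convex, Three-point inequality

\section{Introduction}

\subsection{Adaptive ADMM}

This paper concerns the problem
\begin{equation}\label{prob}
\min\{f(y)+g(z)\mid By+Cz=b\}
\end{equation}
for closed proper convex functions $f$ on $\R^{n_1}$ and $g$ on $\R^{n_2}$, with data $B\in\R^{m\times n_1}$, $C\in\R^{m\times n_2}$ and $b\in\R^m$. Let $\sigma_g\ge0$ satisfy
\begin{equation}\label{strong}
g(u)\ge g(v)+\langle\xi,u-v\rangle+\tfrac{\sigma_g}{2}\|u-v\|^2
\qquad\text{for all $u,v$ and all $\xi\in\partial g(v)$}.
\end{equation}
Problem \eqref{prob} is called semi-strongly convex when $\sigma_g>0$.

With a fixed penalty, the alternating direction method of multipliers (ADMM) \cite{GM,GlM} converges for dual step-lengths below the golden ratio; see \cite{FG,FPST,CST}. Summable changes of the penalty are also allowed \cite{HYW}. For semi-strongly convex problems, Xu \cite{Xu} obtained the rate $O(1/k^2)$ from a linearly growing penalty. The method IADMM of Tang and Toh \cite{TT} lets the penalty rise and fall indefinitely, and even tend to infinity.

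\subsection{Convergence analysis}

The main results of \cite{TT} are its Theorems 3.3 (ergodic rate), 3.5 (convergence of the iterates) and 3.9 (linear convergence). We reprove each of them in full. The separate partial proximal point method of that paper is not discussed here. The proof in \cite{TT} is the only one we know for this penalty rule, and we simplify it in three ways.

First, the energy estimate \cite[Lemma 3.1]{TT} is proved by carrying a cross term between the two blocks through a long chain of inequalities. We keep the squares in the subproblems unexpanded, so this term never appears. The result is a pair of short inequalities whose sum is an energy estimate.

Second, the energy contains the distance from $z^k$ to the solution, weighted by the possibly unbounded penalty $\beta_k$. To control it, the proof in \cite{TT} bounds the growth of $\beta_k$, uses $\sum1/\beta_k=\infty$ to select a special subsequence, and estimates the increments of both blocks along it with the help of bounds on $\beta_{k+1}/\beta_k$. We need none of these steps. The weighted term is the same for all solutions, so it drops out of the difference of two energies.

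Third, the two rates follow in a few lines from the energy estimate at a solution. The three further lemmas used for them \cite[Lemmas 3.2, 3.7, 3.8]{TT}, and the tuning of their parameters, are not needed.

The ingredients have the following precedents. The three-point inequality \eqref{three} is standard; see \cite{CT}. The closest earlier work is that of Chen, Sun and Toh \cite[Proposition 4.1]{CST}, which contains a fixed-penalty version of our inequality \eqref{dist}. They extract it from the computation in \cite{FPST} and use it for step-lengths at or above the golden ratio, assuming square-summable residuals. The cancellation behind \eqref{dist} also appears, for unit step-length, in \cite{BBC}. Our inequality \eqref{res} recasts the classical comparison of two successive $z$-steps \cite{FG,FPST} so that it can be added directly to \eqref{dist}. The comparison of two cluster points is Opial's \cite{Opial}. Its variable metric form \cite{CV} requires bounded metrics, so we cancel the common terms of two energies instead, as is done for Nesterov's method in \cite{JR,BFN}. The telescoping identity \eqref{tele} is well known. As in \cite{TT}, the bound on the multiplier in the linear rate follows Deng and Yin \cite{DY}. No result of these papers is assumed in the proofs.

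\subsection{Organization of the paper}

Section~\ref{sec-alg} fixes the notation and recalls the algorithm. Section~\ref{sec-conv} states the lemma and proves the three theorems, and Section~\ref{sec-conc} concludes. The lemma is proved in Appendix~\ref{sec-app}.

\section{Self-adaptive ADMM}\label{sec-alg}

\subsection{Preliminaries}

For a symmetric matrix $H\succeq0$ write $\|u\|_H^2=\langle u,Hu\rangle$, and note that $\|Hu\|^2\le\|H\|\,\|u\|_H^2$. For $x=(y,z)$ put
\[
\F(x)=f(y)+g(z),\qquad \A x=By+Cz,\qquad \L(x,\lambda)=\F(x)+\langle\lambda,\A x-b\rangle .
\]
As in \cite{TT}, problem \eqref{prob} is assumed to have a KKT solution $(x^*,\lambda^*)=(y^*,z^*,\lambda^*)$, that is,
\[
-B^\top\lambda^*\in\partial f(y^*),\qquad -C^\top\lambda^*\in\partial g(z^*),\qquad \A x^*=b .
\]
By the subgradient inequality at $y^*$ and \eqref{strong} at $z^*$, the convex function $G$ below satisfies
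\begin{equation}\label{gap}
G(x):=\L(x,\lambda^*)-\L(x^*,\lambda^*)\ge\tfrac{\sigma_g}{2}\|z-z^*\|^2 .
\end{equation}

Our main tool is the \emph{three-point inequality}. Let $\varphi=g+\psi$, where $\psi$ is quadratic with Hessian $H\succeq0$. If $u^+$ minimizes $\varphi$, then
\begin{equation}\label{three}
\varphi(u^+)+\tfrac12\|u-u^+\|_{H+\sigma_gI}^2\le\varphi(u)\qquad\text{for all }u .
\end{equation}
Indeed, $-\nabla\psi(u^+)\in\partial g(u^+)$, so it suffices to add \eqref{strong} to the exact Taylor expansion of $\psi$ at $u^+$. The same holds with $f$ in place of $g$ and $0$ in place of $\sigma_g$.

\subsection{Algorithm statement}

\begin{algorithm}[H]
\caption{IADMM \cite{TT}, with a wider interval in Step 4}\label{alg}
\begin{algorithmic}
\STATE {\bf Data}: $(x^1,\lambda^1)$, $\gamma\in\big(0,\frac{1+\sqrt5}{2}\big)$, $\beta_1\ge\beta>0$, $Q\succeq0$ and $M:=C^\top C+Q$. The matrices $P_k\succeq0$ are chosen so that $S_k:=\beta_kP_k$ satisfies $S_{k+1}\preceq S_k$.
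\FOR{$k=1,2,\dots$}
\STATE 1. $y^{k+1}\in\arg\min_y\big\{f(y)+\langle\lambda^k,By\rangle+\frac{\beta_k}{2}\|By+Cz^k-b\|^2+\frac12\|y-y^k\|_{P_k}^2\big\}$
\STATE 2. $z^{k+1}\in\arg\min_z\big\{g(z)+\langle\lambda^k,Cz\rangle+\frac{\beta_k}{2}\|By^{k+1}+Cz-b\|^2+\frac{\beta_k}{2}\|z-z^k\|_{Q}^2\big\}$
\STATE 3. $\lambda^{k+1}=\lambda^k+\gamma\beta_k(\A x^{k+1}-b)$
\STATE 4. Take any $\beta_{k+1}\ge\beta$ with $(\beta_{k+1}^2-\beta_k^2)\,\lambda_{\max}(M)\le\sigma_g\beta_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{TT}, the minimizers in Steps 1 and 2 are assumed to exist. The original method has two further parameters $\epsilon,\tau\in(0,1)$. It uses $(1-\epsilon)\sigma_g$ in Step 4, and it requires $\beta_{k+1}\ge\tau\beta_k$ and $\gamma>1$. Every run of it is therefore a run of Algorithm~\ref{alg}.

We name the scaled residuals after Steps 1 and 2, and the scaled step in $z$:
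\[
q^{k+1}=\beta_k(By^{k+1}+Cz^k-b),\qquad
p^{k+1}=\beta_k(\A x^{k+1}-b),\qquad
d^{k+1}=\beta_k(z^{k+1}-z^k).
\]
Then $\lambda^{k+1}=\lambda^k+\gamma p^{k+1}$, and the optimality conditions of Steps 1 and 2 read
\begin{align}
B^\top(\gamma p^{k+1}-q^{k+1})-P_k(y^{k+1}-y^k)&\in\partial f(y^{k+1})+B^\top\lambda^{k+1},\label{optf}\\
(\gamma-1)C^\top p^{k+1}-Qd^{k+1}&\in\partial g(z^{k+1})+C^\top\lambda^{k+1}.\label{optg}
\end{align}

\section{Convergence rate analysis}\label{sec-conv}

\subsection{A useful lemma}

Fix any KKT solution, and measure the distance to it by
\[
N_k=\|y^k-y^*\|_{S_k}^2+\beta_k^2\|z^k-z^*\|_M^2+\tfrac1\gamma\|\lambda^k-\lambda^*\|^2 .
\]
The following lemma, proved in Appendix~\ref{sec-app}, allows any $\sigma_g\ge0$.

\begin{lem}\label{key}
For every $k\ge2$,
\begin{gather}
N_{k+1}+2\beta_kG(x^{k+1})+\|q^{k+1}\|^2+\|d^{k+1}\|_Q^2+\|y^{k+1}-y^k\|_{S_k}^2
\le N_k+(\gamma-1)\|p^{k+1}\|^2,\label{dist}\\
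\|p^{k+1}\|^2+\|d^{k+1}\|_Q^2\le\|q^{k+1}\|^2+(\gamma-1)^2\|p^k\|^2+\|d^k\|_Q^2.\label{res}
\end{gather}
\end{lem}

When the two inequalities are added, $\|q^{k+1}\|^2$ cancels. The range of $\gamma$ ensures that
$\delta:=(2-\gamma)-(\gamma-1)^2=1+\gamma-\gamma^2$ is positive. In terms of the nonnegative quantities
\[
E_k=N_k+(\gamma-1)^2\|p^k\|^2+\|d^k\|_Q^2,\qquad
D_k=2\beta_{k-1}G(x^k)+\delta\|p^k\|^2+\|d^k\|_Q^2,
\]
the sum gives the energy estimate
\begin{equation}\label{energy}
E_{k+1}+D_{k+1}\le E_k\qquad(k\ge2).
\end{equation}
In particular, $E_k$ converges, $N_k\le E_2$ for $k\ge2$, and $\sum_{k\ge3}D_k\le E_2$.

\subsection{Ergodic convergence rate of $O(1/k^2)$}

\begin{theo}[{\cite[Theorem 3.3]{TT}}]\label{ergodic}
Let $\Gamma_k=\sum_{i=1}^k\beta_i$ and $v^k=\Gamma_k^{-1}\sum_{i=1}^k\beta_ix^{i+1}$. Then both $\|\A v^k-b\|$ and $|\F(v^k)-\F(x^*)|$ are $O(1/\Gamma_k)$.
\end{theo}

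\begin{proof}
The multipliers are bounded because $N_k\le E_2$. Summing Step 3 therefore gives
\begin{equation}\label{tele}
\A v^k-b=\frac{\lambda^{k+1}-\lambda^1}{\gamma\,\Gamma_k}=O(1/\Gamma_k).
\end{equation}
By convexity and \eqref{energy},
\[
0\le\Gamma_kG(v^k)\le\sum_{i=1}^k\beta_iG(x^{i+1})\le\beta_1G(x^2)+\tfrac12E_2<\infty .
\]
It remains to use $\F(v^k)-\F(x^*)=G(v^k)-\langle\lambda^*,\A v^k-b\rangle$.
\end{proof}

\begin{rem}
Since $\Gamma_k\ge\beta k$, the rate is always $O(1/k)$. If $\sigma_g>0$, Step 4 permits $\beta_{k+1}^2=\beta_k^2+c\beta_k$ for a fixed $c>0$. With this choice $\beta_{k+1}-\beta_k\ge c/(1+\sqrt{1+c/\beta})$, so $\Gamma_k$ grows at least quadratically and the rate is $O(1/k^2)$.
\end{rem}

\subsection{Nonergodic convergence of iteration points}

\begin{theo}[{\cite[Theorem 3.5]{TT}}]\label{points}
Let $\sigma_g>0$, and let there be $\Theta\succ0$ with $\beta_kP_k+\beta_k^2B^\top B\succeq\Theta$ for all $k$. Then the sequence $(y^k,z^k,\lambda^k)$ converges, and its limit is a KKT solution.
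\end{theo}

\begin{proof}
The matrices $S_k$ decrease to a limit $S\succeq0$. If $Bu=0$, the hypothesis gives $\|u\|_S^2\ge\|u\|_\Theta^2$. Hence $S+B^\top B\succ0$.

\emph{The sequence is bounded.} Since $D_k\to0$ and $\beta_k\ge\beta$, the quantities $p^k$, $\|d^k\|_Q$, $\A x^k-b$ and $G(x^k)$ tend to zero. Thus $z^k\to z^*$ by \eqref{gap}, and $By^k$ is bounded. The inequality $N_k\le E_2$ bounds $\lambda^k$ and $\|y^k-y^*\|_S$. As $S+B^\top B\succ0$, the sequence $y^k$ is bounded too.

\emph{Every cluster point is a KKT solution.} Since $E_k-N_k\to0$, the sequence $N_k$ converges. Then \eqref{dist} forces $q^{k+1}\to0$ and $\|y^{k+1}-y^k\|_{S_k}\to0$. Because $\|P_ku\|\le\beta^{-1}\|S_1\|^{1/2}\|u\|_{S_k}$, the left sides of \eqref{optf} and \eqref{optg} tend to zero. The claim follows, as $\A x^k\to b$ and the graphs of $\partial f$ and $\partial g$ are closed.

\emph{There is only one cluster point.} Let $(y',z^*,\lambda')$ and $(y'',z^*,\lambda'')$ be cluster points. Both are KKT solutions, and the solution used to define $N_k$ was arbitrary. So the corresponding distances $N_k'$ and $N_k''$ both converge. Their $z$-terms are equal, which leaves
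\[
N_k''-N_k'=\|y^k-y''\|_{S_k}^2-\|y^k-y'\|_{S_k}^2
+\tfrac1\gamma\big(\|\lambda^k-\lambda''\|^2-\|\lambda^k-\lambda'\|^2\big).
\]
Along subsequences tending to the two points, this convergent sequence has the limits $\Delta$ and $-\Delta$, where
\[
\Delta=\|y'-y''\|_S^2+\tfrac1\gamma\|\lambda'-\lambda''\|^2 .
\]
Hence $\Delta=0$, and $\lambda'=\lambda''$. Feasibility gives $B(y'-y'')=0$, so $S+B^\top B\succ0$ yields $y'=y''$.
\end{proof}

\begin{rem}
The same proof covers the case $\sigma_g=0$, $M\succ0$ of \cite[Remark 3.6]{TT}. There $\beta_k$ decreases to some $\beta_\infty\ge\beta$, and $z^k$ is bounded because $N_k\le E_2$. In the last step, if the cluster points have components $z'$ and $z''$, then $\Delta$ acquires the term $\beta_\infty^2\|z'-z''\|_M^2$. So $\Delta=0$ also gives $z'=z''$, and the proof ends as before.
\end{rem}

\subsection{Nonergodic linear convergence}

\begin{theo}[{\cite[Theorem 3.9]{TT}}]\label{linear}
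Let $\sigma_g>0$, let $g$ have a Lipschitz continuous gradient, and let $C$ have full row rank. If $P_k=0$ and $\beta_k\le\bar\beta$ for all $k$, then $\L(x^k,\lambda^*)-\L(x^*,\lambda^*)$, $\|\A x^k-b\|^2$ and $\|\lambda^k-\lambda^*\|^2$ tend to zero R-linearly.
\end{theo}

\begin{proof}
Below, $k\ge2$ and the constants in $O(\cdot)$ do not depend on $k$. By \eqref{gap} and $\beta_{k-1}\ge\beta$, each of $G(x^k)$, $\|z^k-z^*\|^2$, $\|p^k\|^2$, $\|\A x^k-b\|^2$ and $\|d^k\|_Q^2$ is $O(D_k)$. Subtracting $0=\nabla g(z^*)+C^\top\lambda^*$ from \eqref{optg} gives
\[
C^\top(\lambda^k-\lambda^*)=(\gamma-1)C^\top p^k-Qd^k-\big(\nabla g(z^k)-\nabla g(z^*)\big).
\]
Since $C^\top$ is injective and $\nabla g$ is Lipschitz, $\|\lambda^k-\lambda^*\|^2=O(D_k)$ as well. As $S_k=0$ and $\beta_k\le\bar\beta$, every term of $E_k$ is now accounted for, so $E_k\le KD_k$ for some $K>0$. Then \eqref{energy} gives
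\[
(1+1/K)\,E_{k+1}\le E_k .
\]
Thus $D_{k+1}\le E_k$ tends to zero R-linearly, and the three quantities in the theorem are $O(D_k)$.
\end{proof}

\section{Conclusion}\label{sec-conc}

The three convergence theorems for IADMM follow from the two inequalities of Lemma~\ref{key}. The penalty rule enters only through the lower bound $\beta_k\ge\beta$ and the matrix inequality \eqref{weights} below. In particular, the slack $\epsilon$ and the limit $\tau$ on the speed of decrease are unnecessary, and all step-lengths in $\big(0,\frac{1+\sqrt5}{2}\big)$ are treated without a case distinction.

\appendix

\section{Proof details}\label{sec-app}

\subsection{Proof of Lemma~\ref{key}, inequality \eqref{dist}}

\begin{proof}
We first move the KKT solution to the origin. Subtract $(y^*,z^*,\lambda^*)$ from the iterates, replace $b$ by $0$, and replace $f$ and $g$ by
\[
f(y^*+y)-f(y^*)+\langle\lambda^*,By\rangle
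\qquad\text{and}\qquad
g(z^*+z)-g(z^*)+\langle\lambda^*,Cz\rangle .
\]
The objectives in Steps 1 and 2 change only by constants, while \eqref{strong}, Step 3 and the vectors $p^k,q^k,d^k$ are unchanged. Now $f(0)=g(0)=0$ and $G(x)=f(y)+g(z)$.

The quadratic parts in Steps 1 and 2 have Hessians $\beta_kB^\top B+P_k$ and $\beta_kM$. Apply \eqref{three} to both steps with $u=0$, and multiply by $2\beta_k$:
\begin{align*}
&2\beta_k\big(f(y^{k+1})+\langle\lambda^k,By^{k+1}\rangle\big)+\|q^{k+1}\|^2+\|y^{k+1}-y^k\|_{S_k}^2
+\beta_k^2\|By^{k+1}\|^2+\|y^{k+1}\|_{S_k}^2\\
&\qquad\le\beta_k^2\|Cz^k\|^2+\|y^k\|_{S_k}^2,\\[6pt]
&2\beta_k\big(g(z^{k+1})+\langle\lambda^k,Cz^{k+1}\rangle\big)+\|p^{k+1}\|^2+\|d^{k+1}\|_Q^2
+\|z^{k+1}\|_{\beta_k^2M+\sigma_g\beta_kI}^2\\
&\qquad\le\beta_k^2\|By^{k+1}\|^2+\beta_k^2\|z^k\|_Q^2 .
\end{align*}
Add these inequalities. The term $\beta_k^2\|By^{k+1}\|^2$ cancels, and the right side becomes $\|y^k\|_{S_k}^2+\beta_k^2\|z^k\|_M^2$. By Step 3, the two inner products add up to
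\[
2\langle\lambda^k,p^{k+1}\rangle=\tfrac1\gamma\|\lambda^{k+1}\|^2-\tfrac1\gamma\|\lambda^k\|^2-\gamma\|p^{k+1}\|^2 .
\]
Inequality \eqref{dist} follows, because $S_{k+1}\preceq S_k$ and, by Step 4,
\begin{equation}\label{weights}
\beta_{k+1}^2M\preceq\beta_k^2M+\sigma_g\beta_kI .
\end{equation}
\end{proof}

\subsection{Proof of Lemma~\ref{key}, inequality \eqref{res}}

\begin{proof}
Let $h(z)=g(z)+\langle\lambda^k,Cz\rangle$. Apply \eqref{three} to Step 2 with $u=z^k$, drop the term in $\sigma_g$, and multiply by $2\beta_k$:
\[
2\beta_k\big(h(z^{k+1})-h(z^k)\big)+\|p^{k+1}\|^2+\|d^{k+1}\|_Q^2+\|d^{k+1}\|_M^2\le\|q^{k+1}\|^2 .
\]
Since $k\ge2$, condition \eqref{optg} of the previous iteration gives $(\gamma-1)C^\top p^k-Qd^k\in\partial h(z^k)$. Using $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$ twice, we get
\begin{align*}
2\beta_k\big(h(z^{k+1})-h(z^k)\big)
&\ge2\langle(\gamma-1)p^k,Cd^{k+1}\rangle-2\langle Q^{1/2}d^k,Q^{1/2}d^{k+1}\rangle\\
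&\ge-(\gamma-1)^2\|p^k\|^2-\|d^k\|_Q^2-\|d^{k+1}\|_M^2 .
\end{align*}
Substituting this into the previous inequality gives \eqref{res}.
\end{proof}

\end{document}
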